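\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\res}{\operatorname{res}}
\newcommand{\pf}{\noindent\underline{proof.} }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the hard edge of complex Gaussian Hankel matrices:
QR factorization, singular values and the Hankel law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Hankel matrices of order $p$ built from complex Gaussian white noise are considered. We prove that, in probability, the last diagonal element of the QR factorization satisfies $R_{pp}^2=p^{1/4+o(1)}$, the monic characteristic polynomial of the Hankel pencil has squared norm $p^{3/4+o(1)}$, and the $j$-th smallest singular value is $j^{3/4}p^{-1/4+o(1)}$ uniformly in $j$. We also prove that the limiting spectral law of random Hankel matrices gives mass $t^{4/3+o(1)}$ to $[-t,t]$ as $t\to0$.

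\medskip\noindent{\it Key words:} random determinants, Hankel pencils, Bartlett decomposition, rational interpolation, logarithmic potentials

\section*{Introduction}
Let $a_k$, $k\in\mathbb Z$, be independent standard complex Gaussian variables, and let
$$U_0=(a_{i+j})_{0\le i,j<p},\qquad U_1=(a_{i+j+1})_{0\le i,j<p}.$$
The roots of $\det(U_1-zU_0)$ are the Pad\'e poles of the noise. Barone \cite{bar} approximates their condensed density through the diagonal elements $R_{kk}$ of the QR factorization of the pencil. He replaces the law of $R_{kk}^2$ by a gamma law. The motivation is Bartlett's decomposition \cite{bart}: for independent standard complex entries, $R_{kk}^2$ is a gamma variable with mean $p-k+1$. In his simulations the approximation deteriorates as $k$ approaches $p$. This leads to the question of what the end of the factorization is like for a Hankel matrix.

We show that it is governed by exponents different from those of independent entries. Let $R$ be the triangular factor of $U_0$, let $s_1\le\dots\le s_p$ be its singular values, and let $P$ be the monic multiple of $\det(U_1-zU_0)$. The norm of a polynomial is the Euclidean norm of its coefficients. Theorems \ref{t1} and \ref{t3} state that, in probability,
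$$R_{pp}^2=p^{1/4+o(1)},\qquad \|P\|^2=p^{3/4+o(1)},\qquad s_j=j^{3/4}p^{-1/4+o(1)}\quad(1\le j\le p).$$
For independent entries $R_{pp}^2$ is of order $1$ and $s_1$ is of order $p^{-1/2}$ \cite{ede}.

Bryc, Dembo and Jiang \cite{bdj} proved that the spectrum of a real Hankel matrix, generated by i.i.d.\ variables of variance one and divided by $\sqrt p$, converges to a universal law $\gamma_H$. Their simulations show a bimodal density. Theorem \ref{t2} determines the behaviour at the origin:
$$\gamma_H([-t,t])=t^{4/3+o(1)},\qquad t\to0.$$

We know of no published determination of these exponents. The conditioning of structured random matrices was posed as a problem in \cite{sst}. Pan and Qian \cite{pan} bound the inverse of a Gaussian Toeplitz matrix under an assumption on its corner entries. Onatski and Kargin \cite{ok} treat rectangular matrices. Bogomolny and Giraud \cite{bg} give numerical and heuristic evidence that such ensembles are critical. The clustering of Pad\'e poles at the unit circle is studied in \cite{bar2,dv}.

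The proof uses zeros and poles as coordinates, as Hammersley \cite{ham} did for random polynomials. Their density is compared with that of an interpolation problem on a double cover of the sphere. The comparison produces an explicit determinant, which gives the exponents. It is a determinant of the kind that appears for twist fields in conformal field theory \cite{dfms}. We also use the change of variables method for log-gases \cite{joh,shc}.

Section 1 introduces the interpolation problems. Section 2 shows that a slowly varying weight can be removed by displacing the nodes. Section 3 carries out the comparison and obtains moment estimates. Section 4 controls $P$ away from the unit circle. Section 5 passes from moments to typical values and proves the theorems.

\section{Preliminaries}
Let $n\to\infty$, fix $0<\eps<1/20$, and put
$$M=4n,\qquad L=\log n,\qquad \eta=n^{\eps-1},\qquad T=n^{\eps/10}.$$
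We write $A\lesssim B$ or $A=O^*(B)$ if $|A|\le L^CB$ for large $n$. In $n^{C\eps}$ the constant $C$ is absolute. An event holds {\it with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\E'Z=\E\min(Z,n^D)$, with $D$ fixed and as large as needed. Until Section 5, $|p-n|\lesssim1$.

Let $\sigma$ be the uniform probability on the unit circle $\T$, and $\delta(z)=|1-|z||$. A {\it cell} is a hyperbolic disc of bounded radius on either side of $\T$, for the metric $2|dz|/|1-|z|^2|$.

\subsection*{Orthogonal polynomials}
The functional $\ell(x^k)=a_k$ is white noise on $\T$. For a Laurent polynomial $f$ put
$$S_f(z)=n^{-1/2}\,\ell\big(f(x)/(z-x)\big),\qquad z\notin\T .$$
Up to a factor, $P=P_p$ is determined by $\ell(x^kP)=0$ for $0\le k<p$. Put $S=S_P$ and $F=PS$. Reversing the sequence, $a_k\to a_{2p-1-k}$, turns these into
$$P^*(z)=z^pP(1/z),\qquad S^*(z)=-z^{-p-1}S(1/z),\qquad F^*=P^*S^*.$$
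The kernel $K_p(x,y)=\sum(U_0^{-1})_{ij}x^iy^j$ satisfies the classical identities
\begin{equation}\label{cd}
K_{p+1}-K_p=-\frac{P(x)P(y)}{\sqrt n\,F^*(0)},\qquad
K_p=\frac{P_p(x)P_{p-1}(y)-P_{p-1}(x)P_p(y)}{\sqrt n\,\varpi\,(x-y)},
\end{equation}
where $\varpi=P_pS_{P_{p-1}}-P_{p-1}S_{P_p}$ is the constant $-P_p^*(0)S^*_{P_{p-1}}(0)$.

\subsection*{Interpolation ensembles}
Let $X$ be the set of $M$-th roots of unity. A {\it configuration} is a finite set of points $z_i$ with signs $q_i=\pm1$. Let $A$ and $P$ be the monic polynomials whose roots are its positive and its negative points. Given a set of nodes $Y\subset\T$, put $\omega_Y=\prod_{x\in Y}(z-x)$ and $F=AP/\omega_Y$. Let $g_x$, $x\in Y$, be independent standard complex Gaussians, and let $U$ be a real function on $Y$, the {\it weight}. For a number $d_0=2n+O^*(1)$ put
$$\nu=\sum_i q_i\delta_{z_i}-d_0\sigma,\qquad u(z)=\int\log|z-z'|\,d\nu(z'),\qquad \bar u=\log|AP|-\deg(AP)\log^+|z|.$$

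The {\it plain ensemble} has $|Y|-1$ points and $\deg P=p$. It is defined by $r(x)=e^{U(x)}g_x$ on $Y$, where $r=cA/P$ with $c$ unknown. Here $d_0=\deg A-\deg P$, and we put $\kappa=\log|c|$.

Let $b,b'$ be points of the unit disc with $\delta(b),\delta(b')\ge\eta$, joined by the geodesic segment $\Gamma$. Off $\Gamma$ define
$$h(z)=\sqrt{(z-b)(z-b')},\qquad w(z)=\frac{z-b}{h(z)},\qquad
\tilde u(z)=\int\log\Big|\frac{w(z)-w(z')}{w(z)+w(z')}\Big|\,d\nu(z').$$
The {\it twisted potential} $\tilde u$ continues to an odd function on the double cover branched at $b,b'$. The {\it twisted ensemble} has $|Y|$ points with unrestricted signs. It is defined by prescribing on $Y$ the values of
$$r(z)=\prod_i\frac{w(z)-q_iw(z_i)}{w(z)+q_iw(z_i)}$$
to be the fixed positive multiples of $g_x$ for which $\tilde u(x)=U(x)+\log|g_x|$.

\begin{lemma}\label{dens}
Let $\rho(t)=\pi^{-1}\exp(2t-e^{2t})$, and let $\operatorname{Van}$ denote the Vandermonde determinant. Put
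$$\cD=\Big|\frac{\operatorname{Van}(Y)\operatorname{Van}(z)}{\prod_i\omega_Y(z_i)}\Big|^2,\qquad
\tilde\cD=\cD\,\Big|\frac{\prod_{x\in Y}h(x)}{\prod_ih(z_i)}\Big|^2 .$$
The plain configuration and $\kappa$ have joint density $2\pi\cD\prod_x\rho(u(x)+\kappa-U(x))$. The twisted configuration has density $\tilde\cD\prod_x\rho(\tilde u(x)-U(x))$. Put
$$t_x(z)=\Big|\frac{\res_xF}{(z-x)F(z)}\Big|,$$
multiplied by $|h(z)/h(x)|$ in the twisted case. For fixed $z\notin Y$, $\E\,t_x(z)(|g_x|+|g_x|^{-1})\le C$.
\end{lemma}
\pf The interpolation conditions are linear in the coefficients of $cA$ and $P$, or in those of $\prod_i(w-q_iw(z_i))$. The derivative of $\log r(x)$ in $z_i$ is $q_i/(z_i-x)$, times $h(x)/h(z_i)$ in the twisted case. By Cauchy's determinant the real Jacobians are $\cD$ and $\tilde\cD$. They do not vanish identically, so the linear problems have a.s.\ one solution. This gives the densities.

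The function $\partial\log r(z)/\partial\log g_x$ is a polynomial of degree less than $|Y|$ divided by $AP$, times $h$ in the twisted case. It is $1$ at $x$ and $0$ at the other nodes, so its modulus is $t_x(z)$. By Cramer's rule $r(z)$ is a M\"obius function of $g_x$. Hence $t_x\le|g_x|(|g_x-\alpha|^{-1}+|g_x-\alpha'|^{-1})$, with $\alpha,\alpha'$ independent of $g_x$. $\Box$

\medskip
Call a diffeomorphism $\phi$ of $\T$ {\it slow} if it is holomorphic in an annulus $\delta(z)\le\eta L^{-C}$ and there $\phi'=1+o(1)$, $|\phi(z)-z|\lesssim T/n$. Put $\lambda_x=|\phi'(x)|/M$ and
$$\ell_\phi(f)=\sum_{x\in X}\sqrt{\lambda_x}\,g_xf(\phi x).$$
The trapezoidal rule for analytic functions gives $\sum\lambda_x(\phi x)^k=\delta_{k0}+O(e^{-n^{2\eps/3}})$ for $|k|\le3.5n$. So $\ell_\phi$ and $\ell$ can be coupled to agree w.o.p.\ on $x^k$, $-n/2\le k\le3n$.

For $\ell_\phi$ we have $S=cA/\omega_{\phi X}$ with $\deg A=M-1-p$. Taking residues shows that $(A,P)$ is the plain ensemble on $\phi X$ with
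$$e^{U(\phi x)}=(\lambda_x/n)^{1/2}|\omega_{\phi X}'(\phi x)|=e^{O^*(T)} .$$
The two definitions of $F$ then agree up to a factor. We call this the {\it white ensemble}, also when one node is deleted and the other weights are kept.

Call $f$ {\it $\Lambda$-small} if the integral of $|f|$ over $\{|f|>\Lambda\}$, in spherical area, is at most $e^{-L^{3/2}}$. Suppose that a potential of a signed measure $\nu'$ is $\Lambda$-small up to a constant. Green's formula then gives
\begin{equation}\label{green}
\Big|\int f\,d\nu'\Big|\le\Lambda\int|\Delta f|+1
\end{equation}
for smooth $f$ with spherical Laplacian at most $n^C$. For a twisted potential, $f$ must vanish near $\Gamma$.

\begin{lemma}\label{flat}
Let $Y$ be $X$ with at most one node deleted. Let $V$ be the harmonic extension of $U$ from $\T$, taken odd on the double cover in the twisted case. Assume $\nabla V=o(n)$ for $\delta(z)\le L/n$. There is a random constant $m_0$ such that $m_0-\bar u$ dominates $|u+\kappa-V|$ in the plain case and $|\tilde u-V|$ in the twisted case, and
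$$\Prob\big(m_0-\bar u(z)>CL+C\log^+(1/d(z))+t\big)\le e^{-t/2}.$$
Here $z\in\mathbb C\cup\{\infty\}$, and $d(z)$ is its distance from the nodes and, if twisted, from $b,b'$. In particular $m_0-\bar u$ is $L^2$-small w.o.p. For a white ensemble the same holds with $V=0$, and with $O^*(T)$ in place of $CL$ and $L^2$.
\end{lemma}
\pf Put $v_\pm=\frac12(\bar u\pm(u+\kappa-V))$, or $v_\pm=\frac12(\bar u\pm(\tilde u-V))$. These functions are subharmonic off $\T$; in the twisted case they are the two branches of one such function on the cover. Let $m_0/2$ be the supremum of $\max v_\pm$. The domination follows. The supremum is attained at some $x^*\in\T$.

We claim that $\max v_\pm(x)\ge m_0/2-C$ at some node. Near $x^*$ the maximal branch is $\log|f|-d_1\log^+|z|\mp V/2$, with $f$ holomorphic and $0\le d_1\le0.8M$. Normalize $f(x^*e^{it/M})e^{-id_1t/2M}$ to equal $1$ at $t=0$. It is bounded by $(1+o(1))e^{0.4|\Im t|}$ on compact sets. If the claim failed, a limit would be a nonzero entire function with this bound, vanishing on a translate of $2\pi\mathbb Z$ with at most one exception. Jensen's formula excludes this.

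At that node $\bar u(x)\ge m_0-C-|\log|g_x||$. The formula for $t_x$ gives
$$\bar u(z)\ge\bar u(x)-CL-C\log^+(1/d(z))-\log t_x(z).$$
Now use Lemma \ref{dens} and a union bound over $x$. Smallness follows by integrating in $z$ and using Markov's inequality. For a white ensemble the weights and the displacement of the nodes add errors $O^*(T)$. $\Box$

\medskip
Taking $\phi$ to be the identity and $z=0,\infty$, we get, for $t\le L^2$,
\begin{equation}\label{crude}
\Prob\Big(\|P\|>n^Ce^t\min\big(|P(0)|,|S(0)|,|P^*(0)|,|S^*(0)|\big)\Big)\le Ce^{-t/2}.
\end{equation}
In the disc, where $\delta(z)\gtrsim\eta$, the functions $S$ computed from $\ell$ and from $\ell_\phi$ differ w.o.p.\ by at most $e^{-n^{\eps/2}}\|P\|$. The same holds for $S^*$. By Lemma \ref{flat}, $S$ has $\lesssim T$ zeros in each cell there, and $|S|\ge e^{-O^*(T)}\|P\|$ at distance at least $n^{-10}$ from them. So w.o.p.\ the two versions agree up to $1+o(1)$ at any fixed point. By Rouch\'e's theorem their zeros agree up to $n^{-9}$. We do not distinguish them below.

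\section{Displacement of the nodes}
Call $U$ {\it admissible} if $U=\text{const}+\Re G_-$ on $\T$, where
$$G_-(z)=\int\frac{\delta(z')}{z-z'}\,d\pi(z').$$
Here $\pi$ is a complex measure of variation $\lesssim T$, carried by $\lesssim1$ cells of the unit disc on which $\delta\gtrsim\eta$. Such a weight satisfies the hypothesis of Lemma \ref{flat} for the plain ensemble.

\begin{lemma}\label{transp}
Let $U$ be admissible, and fix $\lesssim1$ cells on which $\delta\gtrsim\eta$. There is a diffeomorphism $\phi$ of the plane, slow near $\T$ and equal to the identity on these cells, with the following property. Let $Y=X$ or $Y=X\setminus\{y\}$. Move the plain ensemble with weight $U$ by $\phi$, and translate $\kappa$ by a suitable constant. The resulting law has density $1+o(1)$ relative to the white ensemble on $\phi Y$, on a set that holds w.o.p.\ for both laws. On that set the motion changes $|g_x|$, $|\res_xF|$, $|F(y)|$, and $|F|$ on the fixed cells, by factors $1+o(1)$.
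\end{lemma}
\pf Put $G_+(z)=\overline{G_-(1/\bar z)}$ and $v=\chi z(G_+-G_-)/2n$. The smooth cutoff $\chi$ vanishes on enlargements of the following cells: the fixed ones, those carrying $\pi$ and their reflections, and cells about $0$ and $\infty$. It equals $1$ outside slightly larger cells. The field $v$ is tangent to $\T$.

Cover all these cells, in a bounded region, by $\lesssim1$ discs $B$ of centre $z_B$ and radius $\delta_B/10$, where $\delta_B=\delta(z_B)\gtrsim\eta$. Then $\bar\partial v=\sum_B\beta_B$, with $\beta_B$ supported in $B$ and $|\nabla^j\beta_B|\lesssim T/(n\delta_B^{j+1})$. Let $\phi_s$ be the flow of $v$ and $\phi=\phi_1$. It is slow. The Cauchy--Pompeiu formula and the Laurent series of $v$ on $\T$ give
\begin{gather}
\frac{v(z)-v(z')}{z-z'}=-\frac1\pi\sum_B\int\frac{\beta_B(\alpha)\,d^2\alpha}{(\alpha-z)(\alpha-z')},\label{pomp}\\
\int\frac{v(x)-v(x')}{x-x'}\,d\sigma(x')=\frac{G_+(x)}{2n},\qquad\int v'\,d\sigma=0.\label{mean}
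\end{gather}

Assume the conclusion of Lemma \ref{flat} at $s=0$. If it holds at $s=1$ instead, run the argument backwards. Consider any of three families: the zeros of $A$, the zeros of $P$, the nodes. Let $\nu_s$ be its counting measure at time $s$, minus the multiple of $\sigma$ of the same mass. We claim that $2B$ contains $\lesssim T$ points of the family, and that the rest of $\nu_s$ has Cauchy transform $\lesssim T/\delta_B$ on $\frac32B$.

To see this, apply (\ref{green}) to $f\circ\phi_s$, where $f$ is a bump function $\chi_B$ or $(1-\chi_B(z))/(\alpha-z)$. The Laplacian of $f\circ\phi_s$ has integral $\lesssim1$, respectively $\lesssim1/\delta_B$, in absolute value. The term $M\int|f\circ\phi_s-f|\,d\sigma$ is $\lesssim T/\delta_B$, because $|v|\lesssim T/n$. This proves the claim.

We have $\log\cD=\sum_{i\ne j}e_ie_j\log|z_i-z_j|$, the sum running over the points, with $e_i=1$, and the nodes, with $e_i=-1$. Differentiate in $s$ using (\ref{pomp}). The multiples of $\sigma$ cancel up to bounded mass. A pair inside $2B$ contributes $\lesssim T/(n\delta_B)$ to the term $B$, since that is the Lipschitz constant of the Cauchy transform of $\beta_B$. The claim bounds all other pairs together. The derivative is therefore $\lesssim T^3/(n\eta)=o(1)$. The same bound holds for $\sum_i\operatorname{div}v(z_i)$, by the last identity in (\ref{mean}). It also holds for the derivatives of $\log|\res_xF|$, of $\log|F(y)|$, and of $\log|F|$ on the fixed cells.

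It remains to treat the factors $\rho$. Differentiate $\log|A/(P\omega'_{\phi_sX})|$ at $\phi_sx$ in the same way. Now the multiples of $\sigma$ have mass $-2n+O^*(1)$. By (\ref{mean}) they cancel the weight $U$. So, after translating $\kappa$, $\log|g_x|$ changes by
$$\theta_x=\theta_x^0+\Re\int_0^1\!\!\int\frac{k_s(\alpha)\,d^2\alpha}{\alpha-\phi_sx}\,ds,\qquad
\int|k_s|\lesssim\frac{T^2}n,\qquad|\theta^0_x|\lesssim\frac{T^2}n\sum_B\frac1{|x-z_B|}.$$
Here $k_s$ is supported in $\bigcup B$. The term $\theta^0_x$ is deterministic: it collects $U(x)-\int U(\phi_sx)ds$, multiples of $\log|\phi'(x)|$, and the error $O^*(1)$ in the mass. Thus $\|\theta\|_2\lesssim T^2(n\eta)^{-1/2}$. The logarithm of $\prod\rho$ changes by
$$\sum_x2\theta_x(1-|g_x|^2)+O\Big(\sum_x\theta_x^2|g_x|^2\Big).$$
By Bernstein's inequality and a net, w.o.p.\ $|g_x|\le L$, $\sum\theta_x^0(1-|g_x|^2)\lesssim\|\theta^0\|_2$, and
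$$\sum_x\frac{1-|g_x|^2}{\alpha-\phi_sx}\lesssim(n/\eta)^{1/2}$$
for all $s$ and all $\alpha\in\bigcup B$. So the change is $\lesssim T^2(n\eta)^{-1/2}=o(1)$. $\Box$

\section{Comparison with the double cover}
Let $d\ge1$ be the length of $\Gamma$, and let $\Gamma^*$ be its reflection in $\T$. Map the complement of $\Gamma\cup\Gamma^*$ conformally onto a cylinder
$$\zeta=\tau+i\vartheta,\qquad|\tau|<\mu,\quad\vartheta\in\mathbb R/2\pi\mathbb Z.$$
The circle $\T$ is $\tau=0$ and $\Gamma$ is $\tau=-\mu$. The two sides of a cut correspond under $\vartheta\to-\vartheta$. The asymptotics of the Gr\"otzsch modulus \cite[Ch.~II.2]{lv} gives $\mu=\pi^2/(2d+O(1))$.

In the disc, $-\tau/\mu$ is the harmonic measure of $\Gamma$. It is at most $C\delta(z)/\eta$, and at least $C^{-1}e^{-\operatorname{dist}(z,\Gamma)}$ for the hyperbolic distance. Moreover $|\nabla\zeta|\lesssim1/\eta$ for $|\tau|\le2\mu/3$.

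Let $H$ and $\tilde H$ denote plain and odd harmonic extension from $\T$. On both sides of $\T$, $H$ extends $\cos k\vartheta$ with the profile $\cosh k(\mu-|\tau|)$ and $\sin k\vartheta$ with the profile $\sinh k(\mu-|\tau|)$. For $\tilde H$ the two profiles are exchanged on the side $\tau<0$. Comparing normal derivatives, $HU$ and $\tilde H\cL U$ are potentials of the same measure $\nu_U$ on $\T$, where
$$\cL\cos k\vartheta=(1-\operatorname{sech}2k\mu)\cos k\vartheta,\qquad
\cL\sin k\vartheta=(1+\operatorname{sech}2k\mu)\sin k\vartheta .$$
Restrict $\cL$ to the span $\mathcal V$ of these functions, $1\le k\le L^{30}$. Then $\|\cL^{-1}\|\lesssim1$. Since $\int_0^\infty\log\tanh t\,dt=-\pi^2/8$,
\begin{equation}\label{det}
\det\cL=\prod_k\tanh^2(2k\mu)=e^{-d/4}L^{O(1)} .
\end{equation}

Give the coefficients of $U\in\mathcal V$ independent densities $e^{-|t|/T}/2T$. The {\it plain mixture} is the plain ensemble with this random weight. The {\it twisted mixture} has weight $\tilde U=\cL U+\kappa'$. The constant $\kappa'$ is independent of $U$, with density proportional to $\exp(-|t|/L^{C_0})$ for a large $C_0$.

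W.o.p.\ both weights satisfy the hypothesis of Lemma \ref{flat}, and $U$ is admissible. Indeed, $U$ is the real part of a combination of the functions $\cosh k(\mu-\zeta)$, which are holomorphic off $\Gamma$. Apply Cauchy's formula on the curve $\tau=-L^{-30}$. There the combination is $\lesssim T$ and $\delta\gtrsim\eta$. The curve has hyperbolic length $\lesssim1$ by the Schwarz--Pick lemma.

Call $\beta$ {\it absorbable} if it is harmonic and $\lesssim1$ on $|\tau|\le L^{-25}$. On $\T$ it is then the sum of a constant, an element of $\mathcal V$ with coefficients $\lesssim1$, and a remainder $O(e^{-L^2})$. Translating $U$ or $\cL U$ by the second term changes its density by a factor $1+o(1)$. The constant goes into $\kappa$ at no cost, or into $\kappa'$ at the cost of a bounded factor if $C_0$ is large. The remainder changes $\prod\rho$ by a factor $1+o(1)$ when all $|g_x|\le L$. These translations are made at a fixed configuration, so $\beta$ may depend on the configuration. The twisted potential of a point at bounded hyperbolic distance from $\Gamma\cup\Gamma^*$ is absorbable.

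\begin{lemma}\label{lin}
In the plain mixture, $\tilde u-(u+\kappa)-(\cL-1)U$ is w.o.p.\ the restriction to $\T$ of an absorbable function. In the twisted mixture with $b'=0$, w.o.p.\ $|\deg P-n|\lesssim1$, and the same conclusion holds with some constant in place of $\kappa$.
\end{lemma}
\pf Let $\nu'=\nu-\nu_U$. We first show that $\int f\,d\nu'\lesssim\|f\|_{C^2}$ for $f$ smooth on the closed cylinder. Let $\chi(\tau)$ equal $1$ for $|\tau|\le\mu/3$ and $0$ for $|\tau|\ge2\mu/3$. Lemma \ref{flat} and (\ref{green}) bound $\int\chi f\,d\nu'$. Applied to $\bar u$, they give $\sum_i(1-\chi)(z_i)\lesssim1$, which bounds the rest. The choice $f=1$ gives the assertion on $\deg P$.

Now $\tilde u-\tilde H\cL U$ is the twisted potential of $\nu'$, and $u+\kappa-HU$ is its plain potential up to a constant. Their difference is harmonic in the cylinder. (If $\nu'$ has nonzero mass, then $b'=0$ and $\infty\in\Gamma^*$.) So its value at a point with $|\tau|\le\mu/4$ is its integral against a radial bump $\psi$ of radius $\mu/4$.

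By separation of variables, the twisted potential of $\psi$ has $C^2$ norm $\lesssim1$. So has the plain potential of the difference of two such bumps. Hence the $\psi$-mean of the twisted potential of $\nu'$ is $\lesssim1$, and that of the plain potential is constant up to $O^*(1)$. In the plain mixture the constant is $\lesssim1$ by Lemma \ref{flat}. $\Box$

\medskip
A plain configuration has one point too few to be a twisted one. An {\it insertion} at $\alpha$ corrects this in one of two ways. Either we delete a node $\alpha$, and put $F_\alpha=\res_\alpha F/g_\alpha$. Or we add a positive point $\alpha$, ranging over a cell about a point of $\Gamma\cup\Gamma^*$, and put $F_\alpha=F(\alpha)$. Below, $\int$ denotes the area integral over $\alpha$ in the second case and is omitted in the first.

\begin{lemma}\label{up}
In the plain mixture on $X$ or on $X\setminus\{y\}$,
$$\E'\int\frac{|F_\alpha|^2}{|h(\alpha)^2F(b)F(b')|}\lesssim e^{-d/4}.$$
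On $X\setminus\{y\}$ this remains true with the following extra factor, where $\alpha'$ ranges over a cell about $b'$:
\begin{equation}\label{extra}
\int\Big|\frac{F(\alpha')\,(\alpha-\alpha')\,h(y)}{F(y)\,(\alpha-y)(\alpha'-y)\,h(\alpha')}\Big|^2d^2\alpha' .
\end{equation}
\end{lemma}
\pf Divide $\tilde\cD$ after the insertion by $\cD$ before it. The quotient is the integrand, times $|g_\alpha|^2$ if a node was deleted. In that case $\rho(\log|g_\alpha|)\le|g_\alpha|^2$.

At a fixed configuration, translate $U-\kappa$ by the component in $\mathcal V\oplus\mathbb R$ of $\tilde u-u$, where $\tilde u$ includes any added point. Call the result $\tilde U$. By Lemma \ref{lin}, w.o.p.\ the product of the remaining factors $\rho$ is preserved up to $1+o(1)$, and $\tilde U-\cL U$ has coefficients $\lesssim1$. So the density of $U$ is $\lesssim\det\cL$ times the density of the twisted weight at $\tilde U$.

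Thus the integrand times the plain density is $\lesssim\det\cL$ times the density of the twisted mixture, which has mass one. Adding a point is $O^*(1)$-to-one, because the cell contains $\lesssim1$ points w.o.p. Now use (\ref{det}).

For the second assertion, also add the point $\alpha'$ and the node $y$. This multiplies the quotient by the integrand of (\ref{extra}). By Lemma \ref{flat}, $|u(y)+\kappa-U(y)|\le L^2$ w.o.p. So in the twisted ensemble we give $\log|g_y|$ the uniform law on $[-2L^2,2L^2]$, at a cost $O(L^2)$. $\Box$

\begin{proposition}\label{upper}
For $\xi,\xi'\in\T$,
\begin{equation}\label{K}
\E'|K_n(\xi,\xi')|^2\le n^{1/2+C\eps}|\xi-\xi'|^{-1/2}.
\end{equation}
For $1/2\le|b|\le1-\eta$,
\begin{equation}\label{macro}
\E'\Big|\frac{F(b)}{F(0)}\Big|\lesssim\delta(b)^{-3/4},\qquad\E'\frac{|F^*(0)|^2}{|F(b)F(0)|}\lesssim1 .
\end{equation}
\end{proposition}
\pf For (\ref{macro}) take $b'=0$, so that $e^{-d}\asymp\delta(b)$. Add a point near $b$, respectively near $\infty$. Use Lemma \ref{up}, the subharmonicity of $|F|^2$, and Lemma \ref{transp}.

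For (\ref{K}) put $l=\max(|\xi-\xi'|,10\eta)$. Take $b=(1-\eta)\xi$, and $b'$ of the same modulus, within $20\eta$ of $\xi'$, with $|b-b'|=(1-\eta)l$. Then $e^{-d/4}\asymp(\eta/l)^{1/2}$. For each admissible $U$ let $\phi$ be given by Lemma \ref{transp}.

Polynomials of degree at most $n$ are reproduced by a convolution kernel with spectrum in $[-n,2n]$ that is bounded by $CM\exp(-(M|\theta|)^{2/3})$ at angle $\theta$. (Use a Gevrey cutoff.) Also $\|K_n\|\le e^{L^3}$ w.o.p., by (\ref{cd}) and (\ref{crude}). The quadrature on $\phi X$ therefore gives
$$|K_n(\xi,\xi')|^2\le1+C\sum_{x,y}|K_n(\phi x,\phi y)|^2,$$
the sum being over the $O(n^{2\eps})$ pairs of nodes within $\eta$ of $\xi$ and $\xi'$. It suffices to bound one term, averaged over $U$. We drop $\phi$ from the notation.

We have $K_n(\cdot,y)=P/\ell(P)$, where now $P$ is the orthogonal polynomial of degree $n-1$ for $f\mapsto\ell((\cdot-y)f)$. With $S=S_{(\cdot-y)P}$ and $F=PS$, this is the white ensemble with $y$ deleted. It is independent of $g_y$, and
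$$\ell(P)=\sqrt{\lambda_y}\,g_yP(y)-\sqrt n\,S(y).$$
Integration in $g_y$ gives $\E'|K_n(y,y)|^2\lesssim n$, and for $x\ne y$
$$\E'|K_n(x,y)|^2\lesssim1+\E'\frac{|P(x)|^2}{|F(y)|}.$$
Put $a=n|\res_xF/g_x|\asymp|x-y||P(x)|^2$. Apply Lemma \ref{up} four times: delete $x$ or add a point near $b$, with or without the factor (\ref{extra}). We have $|h(\alpha)|^2\le C\eta l$, and (\ref{extra}) is at least $C^{-1}|F(b')/F(y)|^2$. Hence, in the plain mixture,
$$\E'\frac{4a}{|F(y)|}\le\E'\Big[\frac{a^2+|F(b)|^2}{|F(b)|}\cdot\frac{1+|F(b')/F(y)|^2}{|F(b')|}\Big]
\lesssim n^2\eta l\,(\eta/l)^{1/2}\le n^{C\eps}(nl)^{1/2}.$$
Lemma \ref{transp} transfers this to the white ensemble. Finally $|x-y|\ge n^{-C\eps}l$, and the case $x=y$ occurs only if $l=10\eta$. $\Box$

\begin{proposition}\label{lower}
For every large $n$ there is $p$ with $|p-n|\lesssim1$ such that, for all $\xi\in\T$,
$$\E'\frac{|P_p(\xi)|^2}{|F(0)|}\ge n^{3/4-C\eps}.$$
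\end{proposition}
\pf Take $b=1-\eta$, $b'=0$, and the twisted mixture on $X\setminus\{1\}$. Its configurations are also plain configurations on $X$, and $F=AP/\omega_X$ refers to these. Reverse the translation made in Lemma \ref{up}. By Lemma \ref{lin} this gives w.o.p.\ a plain weight $U'$ and a constant $\kappa$, where $U'-U$ has coefficients $\lesssim1$. The $|g_x|$, $x\ne1$, are unchanged up to negligible errors. Put
$$|g_1|=e^{u(1)+\kappa-U'(1)},\qquad a=n|\res_1F|/|g_1|.$$
Comparing densities as before, every event $\mathcal E$ of twisted probability at least $1/2$ satisfies
\begin{equation}\label{rev}
\sum_{|p-n|\lesssim1}\E_p\Big[\frac{1_{\mathcal E}\,a^2e^{|g_1|^2}}{n^2\eta\,|F(b)F(0)|}\Big]\ge C^{-1}\det\cL\gtrsim\eta^{1/4},
\end{equation}
where $\E_p$ refers to the plain mixture of degree $p$. We show that one may take
$$\mathcal E=\{|g_1|\le C,\ \ a\le n^{C\eps}|F(b)|,\ \ a\le n^C|F(0)|\}.$$
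Then (\ref{rev}) gives $\E'a/|F(0)|\ge n^{3/4-C\eps}$ for some $p$. In the white ensemble $a\asymp|P(\phi1)|^2$, so Lemma \ref{transp} and rotation invariance finish the proof.

Write $j=M|x-1|$. There is a polynomial $k$ with spectrum in $(0,M/5)$, $k(1)=1$ and $|k(x)|\le Ce^{-j^{2/3}}$. For $f=A$ or $f=P$ we have $\sum_Xk(x)f(x)=0$. So $|f(1)|^2\le C\sum_{x\ne1}e^{-j^{2/3}}|f(x)|^2$. Also $|U'(x)-U'(1)|\lesssim T\min(1,jn^{-\eps})$, which is less than $j^{2/3}/2$. Therefore
\begin{equation}\label{samp}
|\res_1F|\,(|g_1|+|g_1|^{-1})\le C\sum_{x\ne1}e^{-j^{2/3}/2}\,|\res_xF|\,(|g_x|+|g_x|^{-1}).
\end{equation}
Apply Lemma \ref{dens} to the twisted ensemble, whose function is $(z-1)F(z)$. At $z=1$ it gives $|\res_xF|\le Cj\,t_x(1)|\res_1F|$. At a fixed $z$ with $|z-b|=\eta/T$ it gives $n|\res_xF|\le n^{C\eps}j\,t_x(z)|F(z)|$. At a fixed $z'$ with $|z'|=1/T$ it gives the same with $n^C$. By (\ref{samp}) and Markov's inequality, with probability at least $0.9$,
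$$|g_1|\asymp1,\qquad a\le n^{C\eps}|F(z)|,\qquad a\le n^C|F(z')|.$$

It remains to replace $z$ by $b$ and $z'$ by $0$; the two cases are alike. Suppose that no point lies within $\eta/\sqrt T$ of $b$. Then Lemma \ref{flat} and (\ref{green}) give $|F'/F|\lesssim\sqrt T/\eta$ between $b$ and $z$, so $|F(z)|\asymp|F(b)|$.

Let one point vary in $|z-b|\le\eta/10$, using the local coordinate of the double cover. In that coordinate $\tilde\cD$, with the area element, is the squared modulus of a holomorphic function. The change of $\tilde u$ is absorbable. The larger disc contains $\lesssim1$ points w.o.p. By the sub-mean inequality, the smaller one therefore contains a point with probability $\lesssim T^{-1/2}$. $\Box$

\section{The polynomial away from the unit circle}
Normalize $P$ by $|F(0)|=1$. Call it {\it tame} if $|F^*(0)|\ge n^{-C\eps}$, and if $P,S,P^*,S^*$ are bounded by $n^{C\eps}$ on $|z|\le1-n^{-\eps}$ and by $n^C\delta(z)^{-2}$ on the whole disc. The values of these four functions at $0$ then have modulus $n^{O(\eps)}$.

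\begin{lemma}\label{tame}
$P$ is tame with probability at least $1-n^{-\eps}$.
\end{lemma}
\pf The bound on the whole disc follows from (\ref{crude}), because w.o.p.\ $|a_k|\le n(1+|k|)$ for all $k$. Put $\eta_1=n^{-\eps}$. By (\ref{macro}), subharmonicity and Markov's inequality, $|F^*(0)|\le n^{C\eps}$ and $|F|\le n^{C\eps}$ on $|z|\le1-\eta_1^4$, outside an event of probability $n^{-2\eps}$. Reversal gives the lower bound on $F^*(0)$ and the corresponding bound on $F^*$.

Let $\Pi_0(z)$ and $\Pi_1(z)$ be the Poisson integrals of $\log|S/P|$ over the circles of radii $1-\eta$ and $1-\eta_1^4$. Since $\log|P|$ and $\log|S|$ are subharmonic, it suffices to show that $\Pi_1(z)=O(\eps L)$ on a polynomial net of $|z|\le1-\eta_1$.

We first bound $\Pi_0$. Use the white ensemble on $X$, and let $|z|=1-\eta$. The Poisson kernel sampled on $X$ reproduces $A$ and $P$ with exponentially small error. So both satisfy $|f(z)|^2\le C\sum_x\eta|f(x)|^2/(M|z-x|^2)$. Dividing by $|AP(z)|$,
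$$|r(z)|+|r(z)|^{-1}\le C\sum_x\frac{\eta}{|z-x|}\,t_x(z)(|g_x|+|g_x|^{-1}).$$
The mean of the right side is $\lesssim n^\eps$. By the inequalities of Jensen and Markov, $\Pi_0=O(\eps L)$ on $|z|\le1-\eta_1$, outside an event of probability $n^{-2\eps}$.

Next we show that the signs are balanced. A {\it window} is a box in the disc at depth $\asymp t$ and of width $L^{10}t$, where $\eta\le t\le\eta_1^2$. Take $b$ in the window and $b'=0$, and consider the plain mixture on $X$. W.o.p.\ the window contains at most $L^{13}$ points. Changing the signs of $k\lesssim1$ of them leaves $\cD$ unchanged and changes $u$ by an absorbable function.

Let $\pi_p(i,j)$ be the probability that a fixed subset of the window has $i$ positive and $j$ negative points and that all $|g_x|\le L$. The mixture of degree $p+k$ has mass one, so
$$\binom ik\pi_p(i,j)\le2\binom{j+k}k .$$
If $j+2k\le i\le L^{13}$, this gives $\pi_p(i,j)\le2\exp(-k^2/L^{13})$. The opposite imbalance is treated in the same way. So $|i-j|\le L^8$ w.o.p. Integrate over level sets and apply Lemma \ref{transp}. For white noise, and fixed $f\ge0$ supported in a window with Lipschitz constant at most $n^2$, we obtain w.o.p.
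$$\Big|\sum_iq_if(z_i)\Big|\le2L^8\|f\|_\infty+n^{-5}.$$

By the Poisson--Jensen formula, $\Pi_0(z)-\Pi_1(z)=\sum q_if(z_i)$. Here $f$ is the difference of the Green functions of the two discs, and $0\le f\le C\eta_1^3$. There are $\lesssim\eta_1^{-2}$ points at depth at least $\eta_1^2/2$, and they contribute $o(1)$. At a smaller depth $t$, $f$ is at most $Ct$ times the Poisson kernel at $z$. Split each dyadic layer into windows by a partition of unity. In one layer the suprema of the pieces add up to $O(L^{-10})$. There are $O(L)$ layers, so $\Pi_0-\Pi_1=o(1)$ w.o.p. $\Box$

\section{The hard edge}
Put $m=\lfloor n^{\eps/21}\rfloor$, and normalize all orthogonal polynomials by $|F(0)|=1$. Proposition \ref{lower} is a statement about one mean, at one unspecified degree. We now turn it into a typical bound, for every $n$, on a whole space of polynomials.

\begin{proposition}\label{all}
With probability $1-o(1)$, all polynomials $\gamma_1,\gamma_2$ of degree less than $m$ satisfy
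$$\|\gamma_1P_n+\gamma_2P_{n-1}\|\ge n^{3/8-C\eps}(\|\gamma_1\|+\|\gamma_2\|).$$
\end{proposition}
\pf {\it Step 1: Wronskians.} Put $\Omega(f,g)=fS_g-gS_f$. This is a Laurent polynomial. Suppose instead that $S_f$ and $S_g$ come from two noises that agree on an arc. Then $\Omega(f,g)$ is still holomorphic across that arc. In either case
\begin{equation}\label{pl}
\Omega(g_1,g_2)\,(f,S_f)=\Omega(f,g_2)\,(g_1,S_{g_1})-\Omega(f,g_1)\,(g_2,S_{g_2}).
\end{equation}
Call $f$ {\it moderate} if the following holds for $\delta(z)\le m^{-4}$. The functions $f,S_f$ inside $\T$, and $z^{-n}f,z^nS_f$ outside, are bounded by $n^C\delta^{-2}$, and by $n^{C\eps}$ where $\delta\ge m^{-20}$.

For moderate $f,g$ and one noise, $|\Omega(f,g)|\le n^{C\eps}$ on $\T$ by the maximum principle. For two noises agreeing on an arc of length $\asymp m^{-12}$, the same bound holds on the middle third of the arc. Indeed, average $\log|\Omega|$ over a circle of radius $\asymp m^{-12}$. Only a fraction $O(m^{-8})$ of that circle has $\delta<m^{-20}$.

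{\it Step 2: independent trials.} Divide $\T$ into $m^{12}$ equal arcs $I$. Let $\ell_I$ agree with $\ell$ on $I$ and be a fresh white noise elsewhere. The $\ell_I$ are independent white noises. Apply Propositions \ref{upper} and \ref{lower} with $\eps'$ much smaller than $\eps$, and let $P_I$ be the orthogonal polynomial of $\ell_I$ of the degree given by Proposition \ref{lower}. Let $Z_I$ be the integral of $\min(|P_I|^2,n^D)$ over the middle third of $I$. By (\ref{cd}), (\ref{K}) and reversal,
$$\E Z_I\ge m^{-12}n^{3/4-C\eps'},\qquad\E Z_I^2\le m^{-18}n^{3/2+C\eps'} .$$
Call $I$ successful if $P_I$ is tame and $Z_I\ge n^{3/4-\eps}$. By the Paley--Zygmund inequality and Lemma \ref{tame}, this has probability at least $m^{-6.5}$. So w.o.p.\ every arc of length $m^{-5}$ contains a successful $I$. Assume this from now on.

Let $f,g$ be moderate for $\ell$, with $|\Omega(f,g)|\ge n^{-C\eps}$ on some arc of length $m^{-5}$. Apply (\ref{pl}) to $P_I,f,g$ on a successful $I$ inside that arc. We get $|P_I|\le n^{C\eps}(|f|+|g|)$ on the middle third of $I$. Hence
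\begin{equation}\label{two}
\|f\|+\|g\|\ge n^{3/8-C\eps}.
\end{equation}

{\it Step 3: a norm on the kernel.} Let
$$\cK=\{f:\ \deg f\le n+m,\ \ \ell(x^if)=0\ \text{ for }0\le i<n-m\},\qquad k=10m .$$
Let $v_1,v_2$ be $x^{2k}$ times the orthogonal polynomials of degrees $n-k$ and $n-k-1$ of the sequence $(a_{i+2k})$. Let $v_1',v_2'$ be those of degrees $n+k$ and $n+k-1$ of $(a_{i-2k})$. Suppose all four are tame.

Then the $v_i$ and $v_i'$ are moderate. Both $\Omega(v_1,v_2)$ and $\Omega(v_1',v_2')$ equal $z^{2k}$ times a constant of modulus $n^{O(\eps)}$. Moreover $|v_i|$ and $|S_{v_i'}|$ are at most $n^{C\eps}|z|^{2k}$ on $|z|\le1-m^{-20}$.

For $f\in\cK$, the orders at infinity show that $\Omega(f,v_i)$ and $\Omega(f,v_i')$ are polynomials of degree at most $k+m$. Put
$$N(f,\xi)=|\Omega(f,v_1)(\xi)|+|\Omega(f,v_2)(\xi)|,\qquad N(f)=\max_{\xi\in\T}N(f,\xi).$$
By (\ref{pl}), using the $v_i'$ instead changes $N(f,\xi)$ by at most a factor $n^{C\eps}$. Also by (\ref{pl}), if $N(f)=1$ then $f$ is moderate, and $|f|,|S_f|\le n^{C\eps}$ on $|z|\le1-m^{-20}$.

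Suppose $N(f)=1$ and $N(f,\xi)\ge1/2$. Define $\varrho$ by $\varrho^k=n^{-C_1\eps}$, with $C_1$ a large absolute constant. Let $J$ be the arc of $|z|=\varrho$ centred at $\varrho\xi$ whose harmonic measure from $\xi$ is $0.9$. If $|f|\le\varrho^{2k}$ on $J$, then $|\Omega(f,v_i)|\le n^{C\eps}\varrho^{2k}$ there. Subharmonicity of $\log|z^{-k-m}\Omega(f,v_i)|$ in $|z|>\varrho$ would then give
$$\log N(f,\xi)\le(C+1.1C_1-1.8C_1)\eps L,$$
a contradiction. So $\max_J|f|\ge n^{-C\eps}$. Using the $v_i'$, the same holds for $S_f$.

The arc $J$ has bounded hyperbolic diameter. By the upper bounds and Harnack's inequality for the Poisson kernel,
\begin{equation}\label{rough}
\int\log|f|\,d\sigma_\xi\ge-C\eps L,\qquad\int\log|S_f|\,d\sigma_\xi\ge-C\eps L,
\end{equation}
where $\sigma_\xi$ is harmonic measure from $\varrho\xi$ on the circle $|z|=(1+\varrho)/2$.

{\it Step 4: stationarity.} Repeat Step 3 for the sequences $(a_{i+j})$, with $j=0,m^2,2m^2,\dots,m^4$. Call $j$ bad if its four polynomials are tame and its space contains an $f$ with $N(f)=1$ and $\|f\|<n^{3/8-C_2\eps}$. By Bernstein's inequality for polynomials, such an $f$ has $N(f,\xi)\ge1/2$ at some point $\xi$ of a fixed grid of $O(m)$ points.

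Suppose that two bad shifts $j<j'$, with polynomials $f,f'$, share the point $\xi$. Then $x^jf$ and $x^{j'}f'$ are moderate for $\ell$, and
$$z^{-j}\,\Omega(x^jf,x^{j'}f')=f\,S_{x^{j'}f'}-z^{j'-j}f'\,S_{x^jf}$$
is a polynomial of degree at most $2m^4$. On $|z|=(1+\varrho)/2$ the last term is smaller than any power of $n$. By (\ref{rough}) the first term is at least $n^{-C\eps}$ somewhere on that circle. So the polynomial is at least $n^{-C\eps}$ on an arc of $\T$ of length $m^{-5}$. For large $C_2$ this contradicts (\ref{two}).

Thus w.o.p.\ only $O(m)$ of the $m^2+1$ shifts are bad. All shifts are equally likely to be bad, so $j=0$ is bad with probability $o(1)$. Hence $\|f\|\ge n^{3/8-C\eps}N(f)$ on $\cK$ with probability $1-o(1)$.

Finally, $f=\gamma_1P_n+\gamma_2P_{n-1}$ belongs to $\cK$, and $\varpi\gamma_1=\Omega(f,P_{n-1})$, $\varpi\gamma_2=-\Omega(f,P_n)$. If $P_n$ and $P_{n-1}$ are tame, Step 1 gives $\|\gamma_i\|\le n^{C\eps}N(f)$. $\Box$

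\medskip
Since $\sup_{\T^2}|K_n|\le n\|K_n\|$, integration of (\ref{K}) gives, for the matrix of order $n$,
\begin{equation}\label{hs}
\E'\|U_0^{-1}\|_{HS}^2\le n^{1/2+C\eps}.
\end{equation}

\begin{theorem}\label{t1}
For standard complex Gaussian white noise, with $P$ monic,
$$\frac{\log R_{pp}^2}{\log p}\to\frac14,\qquad\frac{\log\|P\|^2}{\log p}\to\frac34\qquad\text{in probability}.$$
\end{theorem}
\pf Use the normalization $|F(0)|=1$. With probability $1-o(1)$, $P_n$ is tame and $\|P_n\|^2=n^{3/4+O(\eps)}$. The lower bound is Proposition \ref{all}, and the upper bound follows from (\ref{cd}) and (\ref{hs}). The leading coefficient $P^*(0)$ has modulus $n^{O(\eps)}$.

The symmetric matrix $U_0$ of order $n+1$ maps the coefficient vector of $P_n$ to $\ell(x^nP_n)$ times the last unit vector. The reciprocal of $R_{n+1,n+1}$ is the norm of the last row of $U_0^{-1}$. So
$$R_{n+1,n+1}^2=n|S^*(0)|^2/\|P_n\|^2=n^{1/4+O(\eps)}.$$
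Since $\eps$ is arbitrary, the theorem follows. $\Box$

\medskip
Let $\cN_n(t)$ be the number of singular values of $n^{-1/2}U_0$, of order $n$, that are at most $t$. By (\ref{hs}),
\begin{equation}\label{few}
\E\,\cN_n(n^{-3/4-C\eps})\le1 .
\end{equation}
Let $W$ be the matrix of the map $(\gamma_1,\gamma_2)\mapsto\gamma_1P_n+\gamma_2P_{n-1}$. By (\ref{cd}), the coefficient matrix of $(x^m-y^m)K_n(x,y)$ is $W\Sigma W^T/(\sqrt n\,\varpi)$, where $\Sigma$ is a signed permutation. By Proposition \ref{all} it has $2m$ singular values at least $n^{1/4-C\eps}$. It is also the difference of two shifted copies of $U_0^{-1}$. By Weyl's inequality,
\begin{equation}\label{many}
\Prob\big(\cN_n(n^{-3/4+C\eps})\ge m\big)\to1 .
\end{equation}
Because $m$ is a power of $n$, this estimate survives the loss of rank in the next lemma. The lemma combines two known devices: the splitting into a circulant and a skew-circulant matrix (see \cite{bv}), and low rank approximation of Cauchy matrices (see \cite{bt}).

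\begin{lemma}\label{loc}
Let $p\ge n$. Up to unitary factors, $p^{-1/2}U_0=B+B'+B''$, where:
\begin{itemize}
\item $B$ is the direct sum of $\lfloor p/n\rfloor$ independent copies of the normalized matrix of order $n$, and one block of order less than $n$;
\item $\operatorname{rank}B'\le C(\log^3p+pL^3/n)$;
\item $\E\|B''\|_{HS}^2\le p\,e^{-L^2/2}$.
\end{itemize}
\end{lemma}
\pf Reverse the columns to get a Toeplitz matrix. After normalization it has the law of $2^{-1/2}\sum_{x^{2p}=1}g_xe_xe_x^*$, where $e_x=p^{-1/2}(x^i)_{i<p}$. The even and the odd roots give two orthonormal bases. Between these bases the entries are, up to unimodular row and column factors,
$$\frac{g_i+g_j'}{\sqrt2}\cdot\frac1{p\sin(\pi t/p)},\qquad t=j-i+\tfrac12,$$
with independent standard $g_i,g_j'$.

Consider the kernel $1/t$ between an interval of length $n$ and its complement. Split the interval dyadically and expand in geometric series. This approximates the kernel with rank $O(L^3)$ and relative error $2^{-L^2}$. Next,
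$$\frac1{p\sin(\pi t/p)}-\frac1{\pi t}+\frac1{\pi(t-p)}+\frac1{\pi(t+p)}$$
is holomorphic in $|t|<2p$. So the sine kernel can be replaced by $1/(\pi t)$ at the cost of rank $O(\log^3p)$ and an error as above. Make this replacement, cut the matrix into blocks, and reverse the replacement in each full block with $n$ in place of $p$. $\Box$

\begin{theorem}\label{t2}
The Hankel law satisfies
$$\lim_{t\downarrow0}\frac{\log\gamma_H([-t,t])}{\log t}=\frac43 .$$
\end{theorem}
\pf The even moments of $\gamma_H$ are sums over pairings \cite{bdj}. Only pairings that join odd positions to even ones contribute. These are exactly the Wick pairings of $\operatorname{tr}(U_0U_0^*)^k$ for complex noise. The moments determine $\gamma_H$. So the mean singular value distribution of $p^{-1/2}U_0$ converges to the image of $\gamma_H$ under $x\mapsto|x|$.

Let $p\to\infty$ in Lemma \ref{loc}. Weyl's inequalities give, for $t\ge1/n$,
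\begin{equation}\label{cmp}
\E\cN_n(t/2)-CL^3\le n\,\gamma_H([-t,t])\le\E\cN_n(2t)+CL^3 .
\end{equation}
By (\ref{few}), the middle term is $O(L^3)$ for $t=n^{-3/4-C\eps}$. By (\ref{many}), it is at least $1$ for $t=n^{-3/4+C\eps}$. This holds for all large $n$, and $\eps$ is arbitrary. $\Box$

\begin{theorem}\label{t3}
For standard complex Gaussian white noise,
$$\max_{1\le j\le p}\frac{\big|\log s_j-\log(j^{3/4}p^{-1/4})\big|}{\log p}\to0\qquad\text{in probability}.$$
\end{theorem}
\pf By monotonicity it suffices to obtain accuracy $p^{C\eps}$ for $j=p$ and for the finitely many $j=\lfloor p^{i\eps}\rfloor\le p$, $i\ge0$.

The lower bound for $j=1$ follows from (\ref{hs}). For the other $j$ put $t=(j/p)^{3/4}p^{-\eps}$. By (\ref{cmp}) and Theorem \ref{t2}, $\E\cN_p(t)=o(j)$. Markov's inequality gives $s_j>t\sqrt p$ with probability $1-o(1)$.

For the upper bound, first let $j\le p^{1-\eps}$. Apply Lemma \ref{loc} with $n=\lfloor p/j\rfloor$. By (\ref{many}), with probability $1-o(1)$ at least half of the blocks have $m$ singular values below $n^{-3/4+C\eps}$. The rank of $B'$ is $O(j\log^3p)=o(jm)$. So $s_j\le2\sqrt p\,n^{-3/4+C\eps}$. For $j>p^{1-\eps}$, the representation in the proof of Lemma \ref{loc} gives $s_p\le\sqrt{2p}\max|g_x|\le\sqrt p\log p$ with probability $1-o(1)$. $\Box$

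\medskip\noindent\underline{Remark.} Theorem \ref{t3} applies unchanged to complex Gaussian Toeplitz matrices with $2p-1$ independent entries. Theorems \ref{t1} and \ref{t3} concern pure noise, and the matrix factorized is $U_0$, which has the law of the pencil at $z=0$. They give exponents only. They do not give the limit law of $R_{pp}^2$, nor its distance from a gamma law.

\end{document}
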